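# A Short Proof of the Sahu–Kang–Sagar Theorem on Nearly Nonexpansive Mappings and Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sahu, Kang, and Sagar studied a projected iteration in a real Hilbert space for a sequence of nearly nonexpansive mappings whose common fixed points exist and coincide with the fixed points of its pointwise limit. Under four control conditions, they showed that the iterates converge strongly to the solution of a strongly monotone Lipschitzian variational inequality over these points. We give a short, self-contained proof based on one estimate for the iteration and a running average of the iterates. It uses neither asymptotic regularity nor the demiclosedness principle. It also shows that the condition on the deviation between consecutive mappings can be deleted, with all other hypotheses unchanged.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed, and convex. We write $\operatorname{Fix}(T)$ for the fixed point set of a mapping $T:C\to H$. Such a mapping is

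1. *$\eta$-strongly monotone*, where $\eta>0$, if $\langle Tx-Ty,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y\in C$;
2. *$k$-Lipschitzian* if $\|Tx-Ty\|\le k\|x-y\|$ for all $x,y\in C$;
3. *nonexpansive* if it is $1$-Lipschitzian.

Given numbers $a_n\ge0$ with $a_n\to0$, mappings $T_n:C\to C$ form a *sequence of nearly nonexpansive mappings* with respect to $\{a_n\}$ when

$$\|T_nx-T_ny\|\le\|x-y\|+a_n\qquad\forall x,y\in C,\ n\in\mathbb N.\tag{1.1}$$

The methods considered here go back to Halpern's iteration [1]

$$x_{n+1}=\alpha_nx+(1-\alpha_n)Tx_n,\tag{1.2}$$

where $x\in C$ and $T:C\to C$ is nonexpansive with a fixed point. Wittmann [2] proved its strong convergence under conditions that allow $\alpha_n=1/(n+1)$. Moudafi [3] replaced the anchor $x$ by a contraction, and Yamada [4] introduced a descent step along a strongly monotone operator. Ceng, Ansari, and Yao [5] treated a projected scheme with both features. Aoyama et al. [6] replaced $T$ in (1.2) by nonexpansive mappings $T_n$, assuming that the deviations

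$$\mathfrak D_B(T_n,T_{n+1})=\sup_{x\in B}\|T_nx-T_{n+1}x\|$$

are summable for each bounded $B\subset C$.

In 2012, Sahu, Kang, and Sagar combined these developments in the following result.

**Theorem 1.1** ([7, Theorem 3.1]). *Assume that $F:C\to H$ is $k$-Lipschitzian and $\eta$-strongly monotone, that $V:C\to H$ is $L$-Lipschitzian, and that*

$$0<\mu<2\eta/k^2,\qquad 0\le\gamma L<\tau:=1-\sqrt{1-\mu(2\eta-\mu k^2)}.\tag{1.3}$$

*Assume that the mappings $T_n:C\to C$ satisfy (1.1) and converge pointwise to $T$, with $K:=\operatorname{Fix}(T)=\bigcap_n\operatorname{Fix}(T_n)\neq\emptyset$. Take $\{\alpha_n\}\subset(0,1)$ such that*

- (a) *$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*
- (b) *$\sum_n|\alpha_{n+1}-\alpha_n|<\infty$ or $\alpha_{n+1}/\alpha_n\to1$;*
- (c) *for each bounded $B\subset C$, $\sum_n\mathfrak D_B(T_n,T_{n+1})<\infty$ or $\mathfrak D_B(T_n,T_{n+1})/\alpha_{n+1}\to0$;*
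- (d) *$a_n/\alpha_n\to0$.*

*With $P_C$ the metric projection onto $C$, choose $x_1\in C$ and set*

$$x_{n+1}=P_C\big[\alpha_n\gamma Vx_n+(I-\alpha_n\mu F)T_nx_n\big].\tag{1.4}$$

*Then $\{x_n\}$ converges strongly to the unique $\tilde x\in K$ satisfying*

$$\langle(\mu F-\gamma V)\tilde x,\tilde x-y\rangle\le0\qquad\forall y\in K.\tag{1.5}$$

The proof in [7] follows the customary five steps. It bounds the iterates, proves $\|x_{n+1}-x_n\|\to0$, deduces $\|x_n-Tx_n\|\to0$, applies the demiclosedness principle, and finally estimates $\|x_n-\tilde x\|^2$. Later work on related schemes, such as [8], follows the same plan. The shortest alternative known to us is the comparison method of Suzuki [9] and of Aoyama and Kimura [10], which reduces schemes of this kind to Halpern's iteration. That method takes the convergence of Halpern's iteration for $\{T_n\}$ as an input, so the middle steps are moved into the quoted theorem.

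In this paper we replace the three middle steps by one observation. The final estimate only requires information about a running average of the iterates, and the weak cluster points of this average are fixed points by a telescoping argument. We therefore never subtract two consecutive instances of (1.4), and condition (c), which controls that subtraction, is not needed. The recursion is used once, to derive an inequality from which the rest follows.

The telescoping argument comes from Baillon's nonlinear ergodic theorem [11] and its extension to general averages by Brézis and Browder [12]. Weighted averages are also familiar in the study of nested variational inequalities; see, for example, [13]. Our contribution is to use them in place of asymptotic regularity when proving strong convergence of the iterates (1.4) themselves.

## 2. Preliminaries

We write $o(s_n)$ for a real sequence whose quotient by $s_n$ tends to zero. Three textbook facts will be used:

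- Banach's contraction principle.
- Every bounded sequence in $C$ has a subsequence converging weakly to a point of $C$.
- The projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive and, for $w\in H$ and $p\in D$,

$$p=P_Dw\iff\langle w-p,y-p\rangle\le0\quad\forall y\in D.\tag{2.1}$$

We need one lemma. It is the usual lemma on recursive inequalities (see Xu [14]) with an added telescoping term. The numbers $t_n$ may have either sign.

**Lemma 2.1.** *Suppose that $\{s_n\}\subset(0,1)$ satisfies* (a) *and* (b) *in place of $\{\alpha_n\}$. If $\{t_n\}$ and $\{b_n\}$ are real sequences, $\{b_n\}$ is bounded, and*

$$t_{n+1}\le(1-s_n)t_n+s_n(b_n-b_{n+1})+o(s_n),\tag{2.2}$$

*then $\limsup_n t_n\le0$.*

*Proof.* For $r_n=t_n+s_nb_n$, inequality (2.2) reads

$$r_{n+1}\le(1-s_n)r_n+s_n^2b_n+(s_{n+1}-s_n)b_{n+1}+o(s_n).$$

Here $s_n^2b_n=o(s_n)$, and by (b) the next term is absolutely summable or $o(s_n)$. Thus $r_{n+1}\le(1-s_n)r_n+e_n+o(s_n)$ with $e_n\ge0$ and $\sum_n e_n<\infty$.

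Given $\varepsilon>0$, choose $m$ so that $\sum_{n\ge m}e_n\le\varepsilon$ and $r_{n+1}-\varepsilon\le(1-s_n)(r_n-\varepsilon)+e_n$ for $n\ge m$. Iterating gives

$$r_{n+1}-\varepsilon\le(r_m-\varepsilon)\prod_{j=m}^n(1-s_j)+\varepsilon.$$

The product tends to zero by (a), so $\limsup_n r_n\le2\varepsilon$. Since $r_n-t_n\to0$, the lemma follows. ∎

## 3. Main Result

The following is Theorem 1.1 with condition (c) deleted.

**Theorem 3.1.** *Assume that $F:C\to H$ is $k$-Lipschitzian and $\eta$-strongly monotone, that $V:C\to H$ is $L$-Lipschitzian, and that (1.3) holds. Assume that the mappings $T_n:C\to C$ satisfy (1.1) and converge pointwise to $T$, with $K:=\operatorname{Fix}(T)=\bigcap_n\operatorname{Fix}(T_n)\ne\emptyset$. If $\{\alpha_n\}\subset(0,1)$ satisfies* (a), (b), *and* (d), *then (1.5) has exactly one solution $\tilde x\in K$, and the sequence (1.4) converges strongly to $\tilde x$ for every $x_1\in C$.*

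*Proof.* Put $c=\tau-\gamma L\in(0,1]$ and $s_n=c\alpha_n$, so that $\{s_n\}$ is as in Lemma 2.1. Expanding the square gives

$$\|(I-\mu F)x-(I-\mu F)y\|^2\le(1-2\mu\eta+\mu^2k^2)\|x-y\|^2=(1-\tau)^2\|x-y\|^2.$$

Hence $G_n:=I-\alpha_n\mu F=(1-\alpha_n)I+\alpha_n(I-\mu F)$ is $(1-\alpha_n\tau)$-Lipschitzian.

For $y\in C$, define

$$\varphi_y(z)=\|z-Ty\|^2-\|z-y\|^2.$$

The terms $\|z\|^2$ cancel, so $\varphi_y$ is affine and weakly continuous. Moreover,

$$K=\{z\in C:\varphi_y(z)\le0\ \text{ for all }y\in C\}.\tag{3.1}$$

Indeed, $T$ is nonexpansive by (1.1), which gives "$\subset$", and the choice $y=z$ gives "$\supset$".

Thus $K$ is closed and convex, and $P_K(I-\mu F+\gamma V)$ is a contraction of $K$ with constant $1-c$. By (2.1), its unique fixed point $\tilde x$ is the unique solution of (1.5).

*Step 1 (the basic inequality).* Fix $y\in C$ and write

$$w_n=\alpha_n\gamma Vx_n+G_nT_nx_n,\qquad u_n=\gamma Vy-\mu FT_ny,\qquad v_n=x_{n+1}-T_ny.$$

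By (1.1) and the Lipschitz bounds for $V$ and $G_n$, the vector

$$w_n-T_ny-\alpha_nu_n=\alpha_n\gamma(Vx_n-Vy)+(G_nT_nx_n-G_nT_ny)$$

has norm at most $(1-s_n)\|x_n-y\|+a_n$. Since $x_{n+1}=P_Cw_n$ and $T_ny\in C$, (2.1) gives $\|v_n\|^2\le\langle w_n-T_ny,v_n\rangle$. Therefore

$$\|v_n\|^2\le\big((1-s_n)\|x_n-y\|+a_n\big)\|v_n\|+\alpha_n\langle u_n,v_n\rangle.\tag{3.2}$$

The number $M_y=c^{-1}\sup_n(a_n/\alpha_n+\|u_n\|)$ is finite, by (d) and the convergence of $\{u_n\}$. The Cauchy–Schwarz inequality in (3.2) yields

$$\|x_{n+1}-T_ny\|\le(1-s_n)\|x_n-y\|+s_nM_y.\tag{3.3}$$

Taking $y=\tilde x=T_n\tilde x$, we get $\|x_n-\tilde x\|\le\max\{\|x_1-\tilde x\|,M_{\tilde x}\}$ by induction. So $\{x_n\}$ is bounded.

*Step 2 (the averages cluster in $K$).* Define a bounded sequence in $C$ by

$$z_1=x_1,\qquad z_{n+1}=(1-s_n)z_n+s_nx_{n+1}.\tag{3.4}$$

Fix $y\in C$ and put $b_n=\|x_n-y\|^2$. Since $T_ny\to Ty$ and $\{x_n\}$ is bounded, (3.3) gives $\|x_{n+1}-Ty\|^2\le b_n+o(1)$. In other words, $\varphi_y(x_{n+1})\le b_n-b_{n+1}+o(1)$. Because $\varphi_y$ is affine,

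$$\varphi_y(z_{n+1})\le(1-s_n)\varphi_y(z_n)+s_n(b_n-b_{n+1})+o(s_n).$$

Lemma 2.1 gives $\limsup_n\varphi_y(z_n)\le0$. This holds for every $y\in C$, so by (3.1) all weak cluster points of $\{z_n\}$ lie in $K$.

*Step 3 ($x_n\to\tilde x$).* Put

$$d_n=\|x_n-\tilde x\|,\qquad \psi(z)=\frac2c\,\langle(\gamma V-\mu F)\tilde x,z-\tilde x\rangle.$$

The function $\psi$ is affine and weakly continuous, and $\psi\le0$ on $K$ by (1.5). Take $y=\tilde x$ in (3.2) and use $2(1-s_n)d_nd_{n+1}\le(1-s_n)d_n^2+d_{n+1}^2$ to obtain

$$d_{n+1}^2\le(1-s_n)d_n^2+s_n\psi(x_{n+1})+2a_nd_{n+1}.$$

The last term is $o(s_n)$ by (d). Subtracting the identity $\psi(z_{n+1})=(1-s_n)\psi(z_n)+s_n\psi(x_{n+1})$ leaves

$$d_{n+1}^2-\psi(z_{n+1})\le(1-s_n)\big(d_n^2-\psi(z_n)\big)+o(s_n).$$

Lemma 2.1 with $b_n=0$ now gives

$$\limsup_n d_n^2\le\limsup_n\psi(z_n).$$

The right side equals $\psi(z)$ for some weak cluster point $z$ of the bounded sequence $\{z_n\}$. By Step 2, $z\in K$, so $\psi(z)\le0$. Hence $d_n\to0$. ∎

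**Remark 3.2.** Several ingredients above are standard. The bound for $G_n$ is Yamada's [4], and descriptions of fixed point sets by half-spaces, as in (3.1), can be found in [15]. For $y=\tilde x$, inequality (3.2) is the estimate in the last step of the proof in [7]. Allowing every $y\in C$ lets this one inequality locate the cluster points as well.

In particular, the summability assumption of [6] is unnecessary in a Hilbert space.

**Corollary 3.3.** *Suppose that nonexpansive mappings $T_n:C\to C$ converge pointwise to $T$, that $K:=\operatorname{Fix}(T)=\bigcap_n\operatorname{Fix}(T_n)\ne\emptyset$, and that $\{\alpha_n\}\subset(0,1)$ satisfies* (a) *and* (b). *For any $x,x_1\in C$, the sequence defined by*

$$x_{n+1}=\alpha_nx+(1-\alpha_n)T_nx_n$$

*converges strongly to $P_Kx$.*

*Proof.* Apply Theorem 3.1 with $F=I$, $V\equiv x$, $k=\eta=\mu=\gamma=1$, $L=1/2$, and $a_n=0$. Then $\tau=1$, and (1.5) says that $\tilde x=P_Kx$. ∎

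## 4. Application

In [7, Theorem 4.1], the iteration is applied to a fixed convex combination of finitely many nonexpansive mappings. Without condition (c), the weights may vary and approach positive limits at any rate.

**Theorem 4.1.** *Take $F,V,\mu,\gamma$ as in Theorem 3.1 and $\{\alpha_n\}\subset(0,1)$ satisfying* (a) *and* (b). *Suppose that $S_1,\dots,S_N:C\to C$ are nonexpansive and $D:=\bigcap_i\operatorname{Fix}(S_i)\ne\emptyset$. Suppose also that $\lambda_{n,i}\ge0$, $\sum_i\lambda_{n,i}=1$, and $\lambda_{n,i}\to\lambda_i>0$ for each $i$. Then the sequence (1.4) with $T_n=\sum_i\lambda_{n,i}S_i$ converges strongly to the unique solution of (1.5) with $K=D$.*

*Proof.* The mappings $T_n$ are nonexpansive and converge pointwise to $T=\sum_i\lambda_iS_i$. Clearly $D\subset\bigcap_n\operatorname{Fix}(T_n)\subset\operatorname{Fix}(T)$. The inclusion $\operatorname{Fix}(T)\subset D$ is classical (see [16]): if $x=Tx$ and $p\in D$, then

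$$\sum_i\lambda_i\|S_ix-x\|^2=\sum_i\lambda_i\|S_ix-p\|^2-\|x-p\|^2\le0,$$

so $x\in D$. Theorem 3.1 applies with $a_n=0$. ∎

## 5. Example

The following example shows that Theorem 3.1 is strictly more general than Theorem 1.1. It also shows why it matters that the proof uses only pointwise convergence.

**Example 5.1.** Take $H=C=L^2(\mathbb R)$, $\alpha_n=(n+1)^{-1/3}$, and $a_n=0$. Given $\theta_n\to\infty$, let $h_n$ be the indicator function of $[\theta_n,\theta_n+1]$, and define the reflections

$$T_nx=2\langle x,h_n\rangle h_n-x.$$

Each $T_n$ is a linear isometry. Since $h_n\to0$ weakly, $T_n$ converges pointwise to $T=-I$, and $\operatorname{Fix}(T)=\bigcap_n\operatorname{Fix}(T_n)=\{0\}$. By Theorem 3.1, the sequence (1.4) converges strongly to $0$ for all admissible $F,V,\mu,\gamma$. Let $B$ be the closed unit ball.

(i) If $\theta_n=n$, then $T_nh_n=h_n$ and $T_{n+1}h_n=-h_n$. Thus $\mathfrak D_B(T_n,T_{n+1})=2$ for all $n$, and both alternatives in (c) fail.

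(ii) If $\theta_n=\log n$, then $\|h_{n+1}-h_n\|^2\le2/n$, so $\|T_{n+1}x-T_nx\|\le4\sqrt{2/n}\,\|x\|$. The second alternative in (c) therefore holds. Nevertheless $\|T_nh_n-Th_n\|=2$, so $\mathfrak D_B(T_n,T)=2$ for all $n$.

By (ii), the hypotheses of Theorem 1.1 do not imply that $T_n\to T$ uniformly on bounded sets. The deduction following (3.8) in [7] uses $\mathfrak D_B(T_n,T)\to0$, so it needs a further argument under the second alternative in (c). The proof in Section 3 covers that case as well.
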